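\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{Revisiting Local Minima of Bayesian Affine Rank Minimization:
A Short Proof of the Rank-One Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-convex surrogates for matrix rank tend to have spurious local minima.
Xin and Wipf stated that a Gaussian marginal likelihood is an exception:
when columns are measured separately and a rank-one solution exists, every
local minimizer returns a feasible matrix of rank one, and no singular
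value penalty can do the same. We give short, elementary proofs of both
assertions, after a necessary correction to the first. As printed, it
fails on a $4\times 2$ matrix completion problem. We show that its
conclusion holds exactly when all feasible rank-one matrices share a row
space, and in particular whenever the rank-one solution is unique. That
every local minimizer is global and gives a feasible estimate needs no such
condition. The argument is one derivative along one curve, which turns out
to be minus a sum of squares. The assertion about singular value penalties,
previously only sketched, follows from a single family of $3\times 2$
matrices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In matrix completion and related tasks, each column $x_{:i}$ of an unknown
matrix $X\in\R^{n\times m}$ is seen through its own linear map
$A_i\in\R^{p_i\times n}$. Finding the simplest explanation of these
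$p=\sum_i p_i$ measurements means solving
\begin{equation}\label{eq:rank}
\min_X ~\rank[X]\quad\mbox{s.t. } b_i=A_ix_{:i},~~i=1,\ldots,m.
\end{equation}
It is customary to replace the rank by a penalty on the singular values,
\begin{equation}\label{eq:spectral}
\min_X ~\sum_j f(\sigma_j[X])\quad\mbox{s.t. } b_i=A_ix_{:i},~~i=1,\ldots,m,
\end{equation}
where $f(z)=z$ gives the nuclear norm \cite{candes} and choices such as
$f(z)=\log(z^2+\gamma)$ follow the rank more closely \cite{mohan}. Xin and
Wipf \cite{xw} instead optimize a marginal likelihood, an approach they call
\emph{Bayesian Affine Rank Minimization} (BARM).

Their main result \cite[Theorem~1]{xw} assumes that the optimal value of
(\ref{eq:rank}) is one and that
\begin{equation}\label{eq:original}
p_i>1~\mbox{ for all } i,\qquad \textstyle\bigcap_i\nul[A_i]=\{0\}.
\end{equation}
It asserts that every local or global minimizer of the BARM cost, in the
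noiseless limit, produces a feasible estimate of rank one. It also asserts
that no cost of the form (\ref{eq:spectral}) has this
property.\footnote{The trivial intersection is written $\emptyset$ in
\cite{xw}. Everything we attribute to \cite{xw} refers to the arXiv text. We
have not compared the conference and journal versions \cite{xwicml,xwtsp}.}
The rank-one conclusion is false under these hypotheses alone, so the
statement cannot be proved word for word. We prove it under a condition that
is both necessary and sufficient.

Section~\ref{sec:related} reviews earlier arguments, and
Section~\ref{sec:model} defines the cost and its noiseless limit.
Section~\ref{sec:analysis} gives the results and the counterexample. All
proofs are in the Appendix and use only linear algebra and calculus. The
main contributions are these:
\begin{itemize}
\item One differentiation identifies all local minimizers of the BARM cost.
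They are all global and give feasible estimates, with or without
(\ref{eq:original}).
\item We determine exactly when all of these estimates have rank one.
\item One explicit family of problems defeats every concave non-decreasing
$f$ in (\ref{eq:spectral}), along with many other penalties, while BARM
succeeds on the whole family.
\end{itemize}

\section{Related Work}
\label{sec:related}

We limit the discussion to the work nearest to our proof.

\subsection{General Non-Convex Methods}

Dai, Kerman, and Milenkovic \cite{dai} study rank-one matrix completion with
an arbitrary sampling pattern, using a geometric objective on
one-dimensional subspaces. From almost every starting point they construct a
descending path to a global minimizer. We also descend toward a known
solution, although our cost is different and places no constraint on the
rank. For regularized factorizations, Ge, Lee, and Ma \cite{ge} exclude
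spurious local minima under incoherence and random sampling.

\subsection{Bayesian Methods}

BARM extends probabilistic PCA \cite{ppca} to affine measurements. A later
guarantee in the same spirit concerns sparse representations learned by a
variational autoencoder \cite{wipf23}. The gradient of a Gaussian likelihood
with respect to its covariance, and the use of the residual between sample
and model covariance as a scoring direction, are classical
\cite{anderson,burg}. The whitened residual in our proof also appears in a
recent analysis of Toeplitz covariance estimation \cite{busbib}.

\subsection{Analytical Considerations}

The only earlier argument for the theorem that we know is that of \cite{xw},
and the idea of moving each block covariance $S_i$ toward $b_ib_i^\top$ is
theirs. They consider the two-parameter family
$\lambda_1S_i+\lambda_2b_ib_i^\top$ and derive a first-order condition for
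each parameter. They then use (\ref{eq:original}) to argue that
$\sum_i\rank[S_i]>m$ whenever the prior covariance has rank above one, and
reach a contradiction through an inequality between means.

Two of these steps need repair. The blocks share one prior covariance, so a
perturbation with the same coefficients in every block generally leaves the
model. The rank count is false, as Section~\ref{sec:example} shows. We let
each block move at its own speed. This keeps the perturbation inside the
model, and it removes the second parameter, the rank count, and the
inequality. As for (\ref{eq:spectral}), the argument in \cite{xw} treats
concave non-decreasing $f$ according to its behavior at zero, and appeals to
two kinds of counterexample without exhibiting either. Our construction does
not depend on how $f$ behaves at zero.

\section{The BARM Cost Function}
\label{sec:model}

We recall the model of \cite{xw} and then make its noiseless limit precise.

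\subsection{Basic Model}

Column $i$ receives an independent prior $\mathcal{N}(0,\nu_i\Psi)$, where
$\Psi\in\R^{n\times n}$ is symmetric positive semi-definite and
$\nu_i\geq0$. The measurements carry Gaussian noise of variance $\lambda>0$.
Write
\begin{equation}
\theta=(\Psi,\nu),\qquad S_i=\nu_iA_i\Psi A_i^\top .
\end{equation}
The BARM cost, minimized over both $\Psi$ and $\nu$, is
\begin{equation}\label{eq:cost}
\calL_\lambda(\theta)=\sum_{i}\left(b_i^\top(S_i+\lambda I)^{-1}b_i
+\log|S_i+\lambda I|\right).
\end{equation}
The noiseless estimate $X^*$ attached to $\theta$ has columns
\begin{equation}\label{eq:estimate}
x^*_{:i}=\nu_i\Psi A_i^\top S_i^\dagger b_i .
\end{equation}
As in the proof given in \cite{xw}, columns with $b_i=0$ are removed at the
outset and estimated by zero. Thus $b_i\neq0$ for all $i$.

\subsection{The Noiseless Limit}

The cost can diverge as $\lambda\to0$, so we compare costs before taking the
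limit. We call $\theta$ a \emph{local minimizer in the limit} if
\begin{equation}\label{eq:def}
\limsup_{\lambda\to0}\,
\left[\calL_\lambda(\theta')-\calL_\lambda(\theta)\right]\geq0
\end{equation}
for all $\theta'$ near $\theta$, and a \emph{global} one if this holds for
all $\theta'$.

Diagonalizing $S_i$ shows that $\calL_\lambda(\theta)\to+\infty$ if some
$b_i\notin\range[S_i]$, and that otherwise
\begin{equation}\label{eq:expansion}
\calL_\lambda(\theta)=\calL_0(\theta)
+\Big(p-\sum_i\rank[S_i]\Big)\log\lambda+o(1).
\end{equation}
Here $\calL_0=\sum_i(b_i^\top S_i^{-1}b_i+\log|S_i|)$, with each $S_i$
regarded as an invertible operator on its own range. This is the function
that is differentiated in \cite{xw}.

Part~C of the Appendix, which the main proof does not use, supports both of
our conventions. Taking limits of local minimizers of $\calL_\lambda$ whose
costs stay bounded above gives the same points as (\ref{eq:def}), and the
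removal of columns with $b_i=0$ cannot be skipped.

\section{Properties of BARM}
\label{sec:analysis}

We first describe the minimizers and then show why (\ref{eq:original}) has
to be replaced.

\subsection{Global/Local Minima Analysis}

The central fact is that a local minimizer reproduces the sample covariance
of every block.

\begin{lemma}\label{lem:match}
Suppose that (\ref{eq:rank}) has a feasible matrix of rank one, with all
$b_i\neq0$. In the limit $\lambda\to0$, the local and global minimizers of
(\ref{eq:cost}) coincide. They exist, and they are exactly the points at
which
\begin{equation}\label{eq:match}
S_i=b_ib_i^\top\quad\mbox{for all } i.
\end{equation}
\end{lemma}

This leads to the corrected form of \cite[Theorem~1]{xw}.

\begin{theorem}\label{thm:main}
Suppose that (\ref{eq:rank}) has a feasible matrix of rank one, with all
$b_i\neq0$, and consider the minimizers of (\ref{eq:cost}), local or global,
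in the limit $\lambda\to0$.
\begin{enumerate}
\item[(a)] At every minimizer $X^*$ is feasible, and $\range[\Psi]$ contains
the columns of a feasible rank-one matrix.
\item[(b)] We have $\rank[X^*]=1$ at every minimizer if and only if all
feasible rank-one matrices have the same row space. In particular, if the
rank-one solution is unique, then every minimizer returns it.
\end{enumerate}
The costs (\ref{eq:spectral}) admit no such guarantee:
\begin{enumerate}
\item[(c)] Let $f$ be finite and lower semicontinuous on $(0,\infty)$, and
not strictly decreasing there, with any value $f(0)\in[-\infty,\infty)$.
Then there is a $3\times2$ problem that satisfies (\ref{eq:original}), has
all $b_i\neq0$ and a unique rank-one solution, and on which
(\ref{eq:spectral}) has a local minimizer of rank two.
\end{enumerate}
\end{theorem}

\textbf{\emph{Remarks:}} Parts (a) and (b) use neither condition in
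(\ref{eq:original}). When the nullspace condition does hold, the criterion
in (b) is simply uniqueness of the rank-one solution. Indeed, if $uv^\top$
and $\tilde uv^\top$ are both feasible, then every $v_i\neq0$ and so
$u-\tilde u\in\bigcap_i\nul[A_i]$. Even when the criterion fails, any
minimizer yields an optimal solution of (\ref{eq:rank}) through the explicit
formula (\ref{eq:round}) below.

Part (c) covers every concave non-decreasing $f$, which is the class treated
in \cite{xw}, because such functions are continuous on $(0,\infty)$. This
includes the nuclear norm, $\log z$, and the rank itself. It also covers the
non-concave penalties $\log(z^2+\gamma)$ and $(z^2+\gamma)^{q/2}$ of
\cite{mohan}. Some restriction on $f$ is unavoidable: for $f(z)=-z^2$ there
are no local minimizers at all unless the feasible set is a single point.

\subsection{Failure Case Analysis}
\label{sec:example}

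Consider completing the matrix on the left:
\begin{equation*}
\begin{bmatrix}1&?\\1&?\\?&1\\?&1\end{bmatrix},\qquad
W=\begin{bmatrix}1&0\\1&0\\0&1\\0&1\end{bmatrix}.
\end{equation*}
Each column has two observations and every row is observed, so
(\ref{eq:original}) holds. The all-ones matrix is a rank-one solution. Take
$\Psi=WW^\top$ and $\nu_1=\nu_2=1$. Then $S_i=b_ib_i^\top$ for both columns,
so this point is a global minimizer by Lemma~\ref{lem:match}. However,
(\ref{eq:estimate}) gives $X^*=W$, which has rank two. This contradicts
\cite[Theorem~1]{xw} as printed. It also contradicts the rank count in its
proof, since $\rank[\Psi]=2$ while $\sum_i\rank[S_i]=m$.

The same failure occurs on every problem that satisfies (\ref{eq:original}),
has all $b_i\neq0$ and a rank-one solution $uv^\top$, and has $p<n+m-1$. The
requirements $A_iw\in\spn[b_i]$ then amount to $p-m\leq n-2$ linear
equations, so they have a solution $w$ independent of $u$. For small
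$\epsilon\neq0$, each $A_i(u+\epsilon w)$ is a nonzero multiple of $b_i$.
Hence there is a second rank-one solution, and the criterion in
Theorem~\ref{thm:main}(b) fails.

\section{Conclusion}

When a rank-one solution exists, the BARM parameters can always be moved so
that every block covariance travels straight toward its sample covariance.
This observation accounts for the absence of spurious local minima. Whether
every resulting estimate has rank one is a separate question of
identifiability, which Theorem~\ref{thm:main}(b) settles. Singular value
penalties, by contrast, already fail on identifiable $3\times2$ problems.

\section*{Appendix}

Parts A and B contain the complete proofs of Lemma~\ref{lem:match} and
Theorem~\ref{thm:main}. Part C concerns only the conventions of
Section~\ref{sec:model}.

\subsection*{A. Proof of Lemma 1:}

Let $uv^\top$ be feasible, so that $b_i=v_iA_iu$ with $v_i\neq0$, and let
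$\theta=(\Psi,\nu)$ be a local minimizer in the limit. At the nearby points
$(\Psi+tI,\nu+t\mathbf{1})$, $t>0$, the $i$-th covariance has the same range
as $A_i$, so the cost there stays bounded above as $\lambda\to0$. By
(\ref{eq:def}), $\calL_\lambda(\theta)$ cannot tend to $+\infty$. Hence
$b_i\in\range[S_i]$ for all $i$, and in particular $c_i=\nu_i/v_i^2$ is
positive.

For $t\geq0$, follow the curve
\begin{equation}\label{eq:curve}
\Psi(t)=\Psi+t\,uu^\top,\qquad \nu_i(t)=\frac{\nu_i}{1+c_it}.
\end{equation}
Along it,
\begin{equation*}
S_i(t)=\frac{S_i+c_it\,b_ib_i^\top}{1+c_it},\qquad
S_i'(0)=-c_i(S_i-b_ib_i^\top).
\end{equation*}
The range of $S_i(t)$ does not change, so by (\ref{eq:def}) and
(\ref{eq:expansion}), $\calL_0$ has a local minimum along the curve at
$t=0$. On this fixed range, the gradient of $b^\top S^{-1}b+\log|S|$ is
$S^{-1}(S-bb^\top)S^{-1}$. Therefore
\begin{equation*}
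0\leq\frac{d\calL_0}{dt}\Big|_{t=0}
=-\sum_ic_i\big\|S_i^{-1/2}(S_i-b_ib_i^\top)S_i^{-1/2}\big\|_F^2 ,
\end{equation*}
which forces (\ref{eq:match}).

Conversely, take any $\theta$ and let $s_i$ be the largest eigenvalue of
$S_i+\lambda I$. The $i$-th term of (\ref{eq:cost}) is at least
$\|b_i\|^2/s_i+\log s_i+(p_i-1)\log\lambda$. Minimizing over $s_i>0$ gives
\begin{equation}\label{eq:bound}
\calL_\lambda\geq\sum_i\left(1+\log\|b_i\|^2\right)+(p-m)\log\lambda .
\end{equation}
By (\ref{eq:expansion}), a point satisfying (\ref{eq:match}) attains this
bound up to $o(1)$, so it is a global minimizer in the limit. One such point
is $\Psi=uu^\top$, $\nu_i=v_i^2$. \eop

\subsection*{B. Proof of Theorem 1:}

\emph{Part (a).} Write $\Psi=WW^\top$. Condition (\ref{eq:match}) reads
$\nu_i(A_iW)(A_iW)^\top=b_ib_i^\top$, which holds if and only if
\begin{equation}\label{eq:factor}
A_iW=b_ig_i^\top\quad\mbox{and}\quad\nu_i\|g_i\|^2=1
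\end{equation}
for some vectors $g_i$. Since $S_i^\dagger b_i=b_i/\|b_i\|^2$, the estimate
(\ref{eq:estimate}) has columns $\nu_iWg_i$, that is,
\begin{equation}\label{eq:xstar}
X^*=WG\diag[\nu],\qquad G=[g_1,\ldots,g_m].
\end{equation}
By (\ref{eq:factor}), $X^*$ is feasible. So is the rank-one matrix
\begin{equation}\label{eq:round}
Wh\,\big[\,1/(g_1^\top h),\;\ldots,\;1/(g_m^\top h)\,\big]
\end{equation}
for every $h$ outside the $m$ hyperplanes $g_i^\top h=0$.

\emph{Part (b).} If the matrices (\ref{eq:round}) all have the same row
space, then $G^\top h$ lies on one fixed line for a dense set of $h$. Hence
$\rank[G]=1$. As $X^*\neq0$, (\ref{eq:xstar}) gives $\rank[X^*]=1$.

Conversely, let $uv^\top$ and $\tilde u\tilde v^\top$ be feasible, with $v$
and $\tilde v$ not parallel. Then $W=[u,\tilde u]$,
$g_i=(1/v_i,1/\tilde v_i)^\top$, and $\nu_i=\|g_i\|^{-2}$ satisfy
(\ref{eq:factor}), so they define a minimizer. Here $\rank[G]=2$. Moreover
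$W$ is injective, because $Wh=0$ implies $G^\top h=0$ by (\ref{eq:factor}).
Thus $\rank[X^*]=2$.

\emph{Part (c).} For $a,\epsilon>0$, let $b_1=b_2=(a,0)^\top$ and
\begin{equation}\label{eq:family}
A_1=\begin{bmatrix}1&0&0\\0&1&-\epsilon\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&1&0\\1&0&-\epsilon\end{bmatrix}.
\end{equation}
Then (\ref{eq:original}) holds, and the feasible matrices are
\begin{equation*}
X(s,t)=\begin{bmatrix}a&\epsilon t\\ \epsilon s&a\\ s&t\end{bmatrix},
\qquad s,t\in\R .
\end{equation*}
The $2\times2$ minors are $a^2-\epsilon^2st$, $t(a-\epsilon s)$, and
$s(\epsilon t-a)$, so the only rank-one solution is $s=t=a/\epsilon$. At the
origin, both singular values $\sigma_1\geq\sigma_2$ equal $a$.

If $f$ is non-increasing on $(0,\infty)$, then by hypothesis it is constant
near some $a>0$, and $X(0,0)$ is a local minimizer of rank two.

Otherwise choose $0<a<R$ with $f(a)<f(R)$. After moving $a$ to a minimizer
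of $f$ on $[a,R]$, we may assume that $f\geq f(a)$ on that interval. By
lower semicontinuity at $a$, there is then an $\epsilon\in(0,a/R)$ such that
\begin{equation*}
f(z)>2f(a)-f(R)\quad\mbox{for all } z\in[a-\epsilon R,\,R].
\end{equation*}
On the compact set $K=\{(s,t):\sigma_1\leq R\}$ we have $|s|,|t|\leq R$, so
the top two rows of $X(s,t)$ show that $\sigma_2\geq a-\epsilon R>0$. The
cost $f(\sigma_1)+f(\sigma_2)$ is therefore lower semicontinuous on $K$, and
it attains its minimum over $K$ at a matrix of rank two. At points of $K$
with $\sigma_1=R$ the cost exceeds $2f(a)$, its value at the origin. So the
minimum is attained in the open set $\{\sigma_1<R\}$, and it is a local
minimum of (\ref{eq:spectral}). \eop

\subsection*{C. Remarks on the Conventions}

\emph{Limits of minimizers.} Under the hypotheses of Lemma~\ref{lem:match},
a point satisfies (\ref{eq:match}) if and only if it is a limit of local
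minimizers of $\calL_{\lambda_k}$, with $\lambda_k\to0$ and costs bounded
above.

If (\ref{eq:match}) holds and $\lambda$ is small, then multiplying each
$\nu_i$ by $1-\lambda/\|b_i\|^2$ gives equality in (\ref{eq:bound}). This
proves one direction.

For the other, $S_i=0$ would force
$\calL_\lambda\geq\|b_i\|^2/\lambda+p\log\lambda$, so it suffices to
consider a local minimizer of $\calL_\lambda$ with every $S_i\neq0$. Put
$\Sigma_i=S_i+\lambda I$ and $z_i=b_i^\top\Sigma_i^{-1}b_i$. The gradient
\begin{equation*}
D_i=\Sigma_i^{-1}(\Sigma_i-b_ib_i^\top)\Sigma_i^{-1}
\end{equation*}
is positive definite if $z_i<1$ and positive semi-definite if $z_i=1$.
Stationarity in $\nu_i$ gives $\tr[D_iS_i]=0$, so $z_i\geq1$. With $u$ and
$c_i$ as in Part~A, the derivative along $\Psi+tuu^\top$ is
$\sum_ic_iz_i(1-z_i)\geq0$, so every $z_i=1$. Then $\tr[D_iS_i]=0$ implies
$D_iS_i=0$, that is, $S_i=b_ib_i^\top\Sigma_i^{-1}S_i$. Hence $S_i$ is a
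multiple of $b_ib_i^\top$, and $z_i=1$ fixes the multiple as
$1-\lambda/\|b_i\|^2$. Letting $\lambda\to0$ gives (\ref{eq:match}).

\emph{Columns with $b_i=0$.} Keeping such a column can create a spurious
local minimizer. Take (\ref{eq:family}) with $a=\epsilon=1$, and add a third
column with $A_3=[e_3,e_3]^\top$ and $b_3=0$, where $e_j$ denotes a standard
basis vector. The rank-one solution is still unique. Consider
$\Psi=\diag[1,1,0]$ and $\nu=(\frac12,\frac12,1)$, where
$\calL_0=4-4\log2$ and $X^*=[e_1,e_2,0]$ has rank two.

At nearby points $S_1$ and $S_2$ remain invertible. Those with $\Psi_{33}>0$
have $S_3\neq0$, so the difference in (\ref{eq:def}) tends to $+\infty$. The
others have $\Psi=\diag[P,0]$ with $P$ positive definite. Writing
$q_i=(P^{-1})_{ii}$, so that $q_1q_2|P|\geq1$, we find
\begin{align*}
\calL_0&=\sum_{i=1}^2\left(q_i/\nu_i+2\log\nu_i+\log|P|\right)\\
&\geq4-4\log2+2\log\left(q_1q_2|P|\right)\geq4-4\log2 .
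\end{align*}
The point is therefore a local minimizer in the limit.

\end{document}
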